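# Data Informativity with Single-Affine Priors: An Exact Rank Test for One Prior and a Complexity Dichotomy for Several

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input–state data from a linear system are weakly (strongly) informative for a property if some (every) system consistent with the data and the prior knowledge has that property. For one single-affine prior $S_\ell[A\ B]S_r=Q$, Zhang et al. characterized strong informativity for controllability by a condition on all candidate left eigenvectors, and gave a pencil test that they proved exact for $S_\ell=I$. We give a finite rank test for noise-free data that is exact for every $S_\ell$. We then allow several priors whose kernels $\ker S_\ell$ are nested according to a fixed finite poset. If the poset avoids Kleiner's five critical posets, then strong informativity for controllability, stabilizability and stability, and weak informativity for controllability, are decidable in deterministic polynomial time for rational noise-free instances. Otherwise the first two problems are $\forall\mathbb R$-complete, and the other two are at least as hard as identity testing for arithmetic formulas. In particular, three arbitrary single-affine priors are tractable and four are hard. With noise in a known subspace, these numbers become two and three.

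## 1 Introduction

Data that do not identify a system may still decide whether it is controllable or stable. This is the starting point of data informativity [2]. Zhang, Xu, Feng, Huang and You [1] added affine prior knowledge to this framework. They also separated weak informativity, an existential statement about the consistent systems, from strong informativity, a universal one.

Their analysis leaves a gap. For one single-affine prior, the exact condition for strong informativity for controllability in [1, Theorem 4] ranges over a continuum of eigenvalues and eigenvectors, and is not a finite test. The accompanying rank conditions are sufficient, and are proved necessary for $S_\ell=I$. For general affine priors the problem is NP-hard. The cases in between include knowledge of two or three submatrices, and one prior combined with noisy data. The latter is left for future work in [1].

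This paper asks how much prior knowledge can be combined with data before informativity becomes hard to decide. The contributions are as follows. All complexity statements concern rational instances.

1. **An exact test for one prior.** For noise-free data and arbitrary $S_\ell,S_r$, three rank conditions characterize strong informativity for controllability and for stabilizability. They reduce to finitely many checks (Theorem 3 and Corollary 1).

2. **A dichotomy for several priors.** For every fixed nesting pattern, we show that four informativity problems are either all solvable in polynomial time or all hard (Theorem 1). The tractable side extends the controllability results of [1], both weak and strong, to three arbitrary single-affine priors. The hard side begins at four, already for single-input systems.

3. **Priors with noisy data.** The dichotomy extends to noise in a known subspace. For totally nested priors, the three strong problems stay polynomial even when the number of priors is unbounded (Corollary 2).

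Informativity for structural properties under subspace noise was studied in [3]. Partially known entries are treated in [4], according to [1]. Structural controllability with independent parameter blocks goes back to [5]. It is decidable in polynomial time for rank-one parameters, while general affine parameters meet a derandomization barrier [6]. Three single-affine priors can already force a parameter block to repeat, so the rank-one theory does not cover them. NP-hardness of the strong problem for unrestricted affine families is due to [7]. Extreme ranks subject to two matrix equations were computed in [8], and quiver representations were applied to networked systems in [9].

Several tools come from elsewhere. Local improvement is a standard approach to maximum-rank completion [10,11], and [11] proves hardness of completion in spaces of module morphisms. The five critical posets are Kleiner's [12], and encoding matrix pencils in their representations is classical [13]. Encoding formulas by weighted paths is due to Valiant [14] and is also used in [7].

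Section 2 formulates the problem and states the dichotomy. Sections 3 and 4 treat weak and strong informativity, Section 5 proves hardness, and Section 6 adds noise. Section 7 concludes.

**Notations.** $M^\dagger$ is the Moore–Penrose pseudoinverse, $E_n=[I_n\ 0_{n\times m}]$, and $\mathrm i=\sqrt{-1}$. Left eigenvectors are row vectors. For a complex matrix $M$, we write $\operatorname{rank}_{\mathbb R}M=\operatorname{rank}\begin{bmatrix}\operatorname{Re}M\\ \operatorname{Im}M\end{bmatrix}$, the dimension of the real span of its columns. The normal rank of a pencil is its largest rank over $\lambda\in\mathbb C$.

## 2 Problem formulation

### 2.1 System dynamics and data

Consider $x(t+1)=A_ux(t)+B_uu(t)$ with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The columns of $X_p,U_p,X_f$ list the measured states, inputs and successor states of one or several trajectories. Put $Z_p=[X_p^T\ U_p^T]^T$. We identify a system with the real matrix $W=[A\ B]$. It explains the data if $WZ_p=X_f$.

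### 2.2 Prior structural knowledge

**Assumption 1 (Priors with pattern $\Pi$).** Let $\Pi$ be a poset on $\{1,\dots,k\}$. The true system satisfies known constraints
$$S_{\ell,i}WS_{r,i}=Q_i,\qquad i=1,\dots,k,$$
and the subspaces $N_i=\ker S_{\ell,i}$ satisfy $N_i\subseteq N_j$ whenever $i\preceq j$.

Incomparable indices impose no restriction, so an antichain describes $k$ arbitrary single-affine priors. If each prior prescribes a submatrix, then $i\preceq j$ requires the rows of the $j$th submatrix to be among those of the $i$th.

A system is *consistent* if it explains the data and satisfies the priors. The consistent systems form a nonempty affine space $W_0+\mathcal L$, where
$$\mathcal L=\{\Delta:\ \Delta Z_p=0,\ \ \operatorname{im}(\Delta S_{r,i})\subseteq N_i\text{ for all }i\}.\tag{1}$$

Write $(k_1,k_2,\dots)$ for a disjoint union of chains of these lengths, and $\mathsf N$ for the poset $a\prec b\succ c\prec d$. The *critical posets* are
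$$(1,1,1,1),\quad(2,2,2),\quad(1,3,3),\quad(1,2,5),\quad(\mathsf N,4).$$
We say that $\Pi$ has *finite type* if no subset of $\Pi$, with the induced order, is critical.

### 2.3 Weak and strong data informativity

**Definition 1 ([1]).** The data are *weakly informative* for a property if some consistent system has it, and *strongly informative* if all consistent systems have it.

Stability means Schur stability of $A$. By the PBH test, $W$ is uncontrollable, respectively unstabilizable, exactly when
$$vW=\lambda vE_n\quad\text{for some }0\ne v\in\mathbb C^{1\times n},\ \lambda\in\Omega,\tag{2}$$
where $\Omega=\mathbb C$, respectively $\Omega=\{|\lambda|\ge1\}$.

**Problem 1.** For which patterns can informativity be decided in polynomial time?

We use the Turing model with rational input matrices. The class $\forall\mathbb R\supseteq\mathrm{coNP}$ consists of the problems reducible in polynomial time to the truth of universal sentences over the reals. Deciding that an integer polynomial of degree at most four has no real zero is $\forall\mathbb R$-complete [15]. *Formula identity testing* asks whether an expression built from variables, integers, $+$ and $\times$ is the zero polynomial. To our knowledge, no deterministic polynomial-time algorithm for it is known.

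**Theorem 1 (Dichotomy).** *Fix a finite poset $\Pi$. Consider rational noise-free data and rational priors with pattern $\Pi$.*

*(i) If $\Pi$ has finite type, then strong informativity for controllability, for stabilizability and for stability, and weak informativity for controllability, are decidable in deterministic polynomial time.*

*(ii) Otherwise the first two problems are $\forall\mathbb R$-complete, and formula identity testing reduces in polynomial time to the third problem and to the complement of the fourth. This holds even for $m=1$ and zero data.*

For $k$ arbitrary single-affine priors, (i) applies when $k\le3$ and (ii) applies when $k\ge4$. Weak informativity for stability is omitted because it is NP-hard already for one prior [1,16].

## 3 Weak data informativity with priors

### 3.1 Block structure of the consistent set

A *representation* of $\Pi$ is a finite-dimensional space with subspaces indexed by $\Pi$ and nested according to $\Pi$. A *morphism* is a linear map sending each subspace into the one with the same index. The kernels $N_i$ form a representation $\mathcal N$ on $\mathbb Q^n$.

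**Lemma 1 (Kleiner [12]; see [13, Chapter 10]).** *Over any field, a poset of finite type has only finitely many indecomposable representations up to isomorphism.*

Suppose the state coordinates are divided into blocks $(a,t)$, with $1\le a\le g$ and $1\le t\le q_a$, where block $(a,t)$ has size $d_a$. Let $C^a_{st}$ be the $n\times n$ matrix with $I_{d_a}$ in block position $((a,s),(a,t))$ and zeros elsewhere.

**Definition 2.** The block structure is *full* if $C^a_{st}\mathcal L\subseteq\mathcal L$ for all $a,s,t$. It is *triangular* if this holds whenever $s\le t$. Its *weight* is $\sigma=\sum_ad_a^2$.

For a set $J$ of blocks, put $J_a=\{t:(a,t)\in J\}$. Let $\mathcal L_J$ consist of the matrices in $\mathcal L$ whose rows outside $J$ vanish. Since the $C^a_{tt}$ are the block projections, either property gives $\mathcal L=\bigoplus_{a,t}\mathcal L_{\{(a,t)\}}$. The blocks of a row vector $v$ are denoted by $v_{a,t}$.

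**Proposition 1.** *For fixed $\Pi$ of finite type, one can compute in polynomial time a rational change of state coordinates that yields a full block structure of weight bounded in terms of $\Pi$ alone.*

**Proof.** The argument is a standard exchange; see [17] for general module algorithms. Let $\mathcal M_1,\dots,\mathcal M_g$ be the indecomposables over $\mathbb Q$. For each $a$, compute a basis of the morphisms $\mathcal M_a\to\mathcal N$. Starting from the empty matrix, we maintain a concatenation $\Phi$ of such basis elements that has a morphism $\Psi$ as a left inverse.

If $\Phi$ is not onto, then $\mathcal N=\operatorname{im}\Phi\oplus\ker\Psi$, and $\ker\Psi$ has a summand isomorphic to some $\mathcal M_a$. Hence there are morphisms $\iota:\mathcal M_a\to\mathcal N$ and $\pi:\mathcal N\to\mathcal M_a$ with $\pi\iota=I$ and $\pi\Phi=0$. By Fitting's lemma, the noninvertible endomorphisms of $\mathcal M_a$ form a subspace. So $\pi\varphi$ is invertible for some basis element $\varphi$. Then $\begin{bmatrix}\Psi\\ \pi\end{bmatrix}[\Phi\ \varphi]$ is a block-triangular automorphism, and $\varphi$ can be appended to $\Phi$.

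Existence of a left inverse morphism is a linear system, so $\varphi$ is found by trial. After at most $n$ steps, $\Phi$ is an isomorphism $\bigoplus_a\mathcal M_a^{q_a}\to\mathcal N$ whose columns come from the precomputed bases. In the coordinates $x=\Phi\tilde x$, every $C^a_{st}$ preserves every $N_i$. By (1) the block structure is full, with $d_a=\dim\mathcal M_a$. ∎

### 3.2 Weak informativity by local search

Let $\delta_j(W)$ be the degree of the greatest common divisor of the $j\times j$ minors of $\lambda E_n-W$, with $\delta_0=0$. These degrees are nondecreasing in $j$ and satisfy $\delta_j\le j$. The system is controllable exactly when $\delta_n(W)=0$.

For an uncontrollable $W_0$, let $\kappa$ be the least index with $\delta_\kappa(W_0)>0$. We say that $W$ *improves* $W_0$ if $\delta_{\kappa-1}(W)=0$ and $\delta_\kappa(W)<\delta_\kappa(W_0)$. The next theorem is proved in the Appendix.

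**Theorem 2.** *Suppose there is a full block structure of weight $\sigma$. Let $\Delta_1,\dots,\Delta_N$ be a basis of $\mathcal L$, each member supported on the rows of one block. If the data are weakly informative for controllability, then every uncontrollable consistent $W_0$ is improved by some $W_0+\sum_jp_j\Delta_j$, where $p\in\{0,\dots,4n^2\}^N$ has at most $2\sigma$ nonzero entries.*

This proves the weak part of Theorem 1(i). Start from a rational consistent system and move to improving neighbours of this form while possible. There are at most $n^2$ moves, each with polynomially many candidates, and the accumulated coefficients are at most $4n^4$. The $\delta_j$ are read from the Smith form over $\mathbb Q[\lambda]$, which is computable in deterministic polynomial time [18]. The data are weakly informative exactly when the last system is controllable.

## 4 Strong data informativity with priors

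### 4.1 One single-affine prior

For the prior $S_\ell WS_r=Q$, define
$$F(\lambda)=\lambda X_p-X_f,\qquad G=I-S_\ell^\dagger S_\ell,\qquad H(\lambda)=\lambda E_nS_r-S_\ell^\dagger Q.$$
We suppress the argument $\lambda$.

**Theorem 3.** *Under one single-affine prior, noise-free data are strongly informative for controllability (stabilizability) if and only if, for every $\lambda\in\Omega$,*

1. $\operatorname{rank}[F\ \ G\ \ H]=n$;
2. $\operatorname{rank}_{\mathbb R}[F\ \ \mathrm iF\ \ G]\le2\operatorname{rank}F+1$;
3. $\operatorname{rank}_{\mathbb R}[F\ \ \mathrm iF\ \ G\ \ H\ \ \mathrm iG]=\operatorname{rank}_{\mathbb R}[F\ \ \mathrm iF\ \ G\ \ H]$.

The proof is in the Appendix. For $S_\ell=I$ we have $G=0$, so only Condition 1 remains, and we recover the test of [1].

**Corollary 1.** *The conditions of Theorem 3 are equivalent to the following: $F$ and $[F\ G]$ have equal normal rank; the pencil $[F\ G\ H]$ has normal rank $n$ and no rank drop in $\Omega$; and Conditions 2–3 hold at the at most $n$ points of $\Omega$ where $F$ drops rank.*

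**Proof.** Conditions 2–3 hold wherever $\operatorname{rank}[F\ G]=\operatorname{rank}F$. For real $\lambda$, Condition 3 is equivalent to this equality. As $\Omega$ contains infinitely many real points, the normal ranks must agree. When they do, the equality holds wherever $F$ has its normal rank. The remaining points are zeros of a nonzero minor of degree at most $n$. ∎

The sufficient test of [1, Theorem 4] requires $\operatorname{rank}[F\ G]=\operatorname{rank}F$ everywhere. This is not necessary.

**Example 1.** Let $X_p=I_2$, $U_p=[0\ 0]$ and $X_f=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and suppose the first entry of $B$ is known to be $1$. The consistent systems have $A=X_f$ and $B=[1\ b]^T$. All are controllable, since $\det[B\ AB]=1+b^2$.

Here $G=\operatorname{diag}(0,1)$ and $H=-e_1$. At $\lambda=\pm\mathrm i$, the image of $F$ is spanned by $e_1\pm\mathrm ie_2$. It does not contain $e_2$, so the sufficient test of [1] fails. Condition 3 holds because $\pm\mathrm ie_2=(e_1\pm\mathrm ie_2)+H$.

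### 4.2 Several priors

With a block structure, a counterexample to strong informativity can be found by changing few rows.

**Lemma 2.** *Suppose there is a triangular block structure. For each $0\ne v\in\mathbb C^{1\times n}$ there is a set $J$, with $|J_a|\le2d_a$ for all $a$, such that $v$ is nonzero on $J$ and $v\mathcal L=v\mathcal L_J$.*

**Proof.** Put $t$ in $J_a$ if $v_{a,t}$ is outside the real span of the $v_{a,s}$ with $s<t$. Then $|J_a|\le2d_a$, and
$$v_{a,t}=\sum_{s\in J_a,\ s\le t}\gamma^a_{st}v_{a,s}$$
with real coefficients. The matrix $\Gamma=\sum\gamma^a_{st}C^a_{st}$ satisfies $v\Gamma=v$ and $\Gamma\mathcal L\subseteq\mathcal L_J$. ∎

**Theorem 4.** *Fix $\sigma$. Given a rational instance with a triangular block structure of weight at most $\sigma$, strong informativity for controllability, for stabilizability and for stability are decidable in deterministic polynomial time.*

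**Proof.** By Lemma 2, some consistent system satisfies (2) exactly when, for one of at most $(n+1)^{2\sigma}$ sets $J$, the equation
$$v(\lambda E_n-W_0)=v\Delta\tag{3}$$
has a solution with $\lambda\in\Omega$, $\Delta\in\mathcal L_J$, and $v$ nonzero on $J$. For stability, keep only the first $n$ columns of (3) and require $|\lambda|\ge1$.

Fix $J$. Let $\theta$ collect the real and imaginary parts of $\lambda$ and of the entries of $v$ on $J$. It has at most $4\sigma+2$ components. The product $v\Delta$ involves no other entries of $v$. Hence (3) is a real linear system $M(\theta)\xi=b(\theta)$ in the remaining entries of $v$ and the coordinates of $\Delta$. Its coefficients have degree at most two in $\theta$.

Let $\chi_j(M)$ be the coefficient of $z^j$ in $\det(I+zMM^T)$, which is the sum of the squared $j\times j$ minors of $M$. The linear system is solvable exactly when
$$\chi_j(M(\theta))=0\ \Longrightarrow\ \chi_j([M(\theta)\ \ b(\theta)])=0\qquad\text{for all }j.$$
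These polynomials have degree $O(n+m)$ and boundedly many variables, so interpolation computes them in polynomial time.

What remains is an existential sentence in $\theta$. A sentence with $s$ polynomials of degree at most $D$ and bit size $L$ in $\nu$ variables is decidable with $L^{O(1)}(sD)^{O(\nu)}$ bit operations and evaluations of its Boolean formula [19]. Here $\nu$ is bounded. ∎

Together with Proposition 1, this completes the proof of Theorem 1(i).

## 5 Priors with a critical pattern

Let $\mathcal P_h$ be the real polynomials in $z$ of degree at most $h$, where $h\ge1$. For each critical poset we define a representation $\mathcal M(h)$ on a product $V$ of polynomial spaces. A symbol such as $V_{13}$ denotes the subspace supported on factors 1 and 3. Below, $x,x'$ range over $\mathcal P_h$ and $y$ ranges over $\mathcal P_{h-1}$.

- $(1,1,1,1)$: $V=\mathcal P_h^2$, with $V_1$; $\ V_2$; $\ \{(x,x)\}$; $\ \{(y,zy)\}$.
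- $(2,2,2)$: $V=\mathcal P_h^3$, with $V_1\subset V_{12}$; $\ V_3\subset V_{23}$; $\ \{(x,x,x)\}\subset Y=\{(x,x+y,x+zy)\}$.
- $(1,3,3)$: $V=\mathcal P_h\times\mathcal P_{h-1}\times\mathcal P_h^2$, with $V_1\subset V_{12}\subset V_{123}$; $\ V_4\subset V_{34}\subset V_{234}$; $\ Y=\{(x,y,x+y,x+zy)\}$.
- $(1,2,5)$: $V=\mathcal P_{h-1}\times\mathcal P_h^3\times\mathcal P_{h-1}\times\mathcal P_h$, with $V_1\subset V_{12}\subset\dots\subset V_{12345}$; $\ V_{56}\subset V_{3456}$; $\ Y=\{(y,x+y,x',x+x',y,x'+zy)\}$.
- $(\mathsf N,4)$: $V=\mathcal P_h^4\times\mathcal P_{h-1}$, with $V_{45}\subset V_{1245}\supset V_1\subset V_{123}$; $\ Y_0\subset Y\subset Y+V_3\subset Y+V_{23}$. Here $Y_0=\{(x,x,x,x,0)\}$ and $Y=\{(x,x+y,x+zy,x,y)\}$.

Each list contains two complementary subspaces. The following lemma is proved in the Appendix.

**Lemma 3.** *For $\tau\ge1$, the morphisms $\mathcal M(h)\to\mathcal M(h+\tau-1)$ are exactly the maps $D(p)$, $p\in\mathbb R^\tau$, that multiply every factor by $p_0+p_1z+\dots+p_{\tau-1}z^{\tau-1}$.*

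**Proof of Theorem 1(ii).** Membership in $\forall\mathbb R$ follows from (2). For hardness, let $f(p_0,\dots,p_{\tau-1})$ be a formula, and fix a critical subposet $\Pi'\subseteq\Pi$.

*Step 1: a program for $f$.* We build polynomials $w_0=1,w_1,\dots,w_r=f$ such that each $w_l$ is an integer combination of $1$ and the products $p_iw_{l'}$ with $l'<l$.

Given such a combination $w$ and a subformula $f'$, we express $wf'$ recursively. For a constant, scale. For a variable $p_i$, append $w$ to the list and use $p_iw$. For a sum, add. For a product $f_1f_2$, form $(wf_1)f_2$. Apply this to $1\cdot f$ and append the result. The program has polynomial bit size.

*Step 2: a graph.* Put $h=r\tau$, and use monomial bases in Lemma 3. Take a source node, an input node for each basis vector of $\mathcal M(h)$, and an output node for each basis vector of $\mathcal M(h+\tau-1)$. Join inputs to outputs with the weights given by $D(p)$.

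Mark one factor $\mathcal P_h$. In that factor, the input $z^{l\tau}$ receives edges from the source and from the outputs $z^{l'\tau+i}$, where $l'<l$ and $0\le i<\tau$. Their weights are the coefficients of $1$ and $p_iw_{l'}$ in $w_l$.

Order the nodes with the source first and the rest by degree, inputs before outputs in each degree. Every edge goes forward. Number the nodes $1,3,5,\dots,\nu$, leaving the even indices isolated. Let $K_{ij}(p)$ be the weight of the edge $j\to i$. Then $K_{ij}=0$ unless $i\ge j+2$, and
$$K(p)=K_0+G_1D(p)H_1$$
with $G_1$ injective and $H_1$ surjective.

Consider $\eta=e_1+K\eta$. Inputs without incoming edges have value zero. By induction, the marked input $z^{l\tau}$ has value $w_l$ and the marked output $z^{l\tau+i}$ has value $p_iw_l$. If the row vector $c$ selects the marked input $z^{r\tau}$, then
$$c(I-K(p))^{-1}e_1=f(p).\tag{4}$$

*Step 3: a single-input system.* Let $R$ be the lower shift matrix of size $\nu$, and set
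$$A_1=R+K(p)(I-R),\qquad A(p)=\begin{bmatrix}A_1&0\\ c(I-R)&1\end{bmatrix},\qquad B=e_1.$$
The matrix $A_1$ is strictly lower triangular with ones on the subdiagonal, so $(A_1,e_1)$ is controllable. A vector satisfying (2) therefore has a nonzero last entry. It can be scaled to $[v_1\ 1]$, and its eigenvalue is $1$.

Since $I-A_1=(I-K)(I-R)$, the eigenvector equation is equivalent to $v_1=c(I-K)^{-1}$. By (4), $[v_1\ 1]B=f(p)$. Thus
$$(A(p),B)\text{ is controllable}\iff(A(p),B)\text{ is stabilizable}\iff f(p)\ne0.\tag{5}$$

*Step 4: the priors.* We have $[A(p)\ B]=W_0+G_2D(p)H_2$ with $G_2$ injective and $H_2$ surjective. For $i\in\Pi'$, let $M_i$ and $M_i'$ be the subspaces of $\mathcal M(h)$ and $\mathcal M(h+\tau-1)$. Choose rational matrices with
$$\operatorname{im}S_{r,i}=H_2^{-1}(M_i),\qquad \ker S_{\ell,i}=G_2M_i',\qquad Q_i=S_{\ell,i}W_0S_{r,i}.$$
For $j\notin\Pi'$, take $S_{r,j}=0$, $Q_j=0$ and $N_j=\sum_{i\in\Pi',\,i\preceq j}N_i$. These priors have pattern $\Pi$. Take zero data.

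Since $\bigcap_iM_i'=0$, every $\Delta\in\mathcal L$ vanishes on $\ker H_2$. Since $\sum_iM_i=V$, its image lies in $\operatorname{im}G_2$. So $\Delta=G_2DH_2$ for some $D$, and the constraints say exactly that $D$ is a morphism. By Lemma 3, the consistent systems are the pairs $(A(p),B)$ with $p\in\mathbb R^\tau$.

By (5), the data are strongly informative for controllability, or for stabilizability, exactly when $f$ has no real zero. They are weakly informative for controllability exactly when $f\not\equiv0$.

*Step 5: stability.* Apply Step 4 instead to $A(p)=K(p)+e_1c$ and $B=e_1$. Then
$$\det(\lambda I-A)=\lambda^\nu\bigl(1-c(\lambda I-K)^{-1}e_1\bigr).$$
Paths from the source to an input alternate between constant and parameter edges. Hence $cK^{2j}e_1=0$, and $cK^{2j+1}e_1$ is the homogeneous part of $f$ of degree $j$. If $f\equiv0$, every $A(p)$ is therefore nilpotent.

Otherwise choose an integer $p$ with $f(p)\ne0$. Then $\det(I-A(p))=1-f(p)\ne1$, so the integer matrix $A(p)$ is not nilpotent. The product of its nonzero eigenvalues is a nonzero integer, so it is not stable. Strong informativity for stability is thus equivalent to $f\equiv0$. ∎

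## 6 Extensions with noisy data

Let $x(t+1)=A_ux(t)+B_uu(t)+d(t)$, where $d(t)$ lies in a known subspace $\mathcal D=\ker E$, as in [1,3]. A system now explains the data if
$$EWZ_p=EX_f.\tag{6}$$
Without priors, such data are strongly informative for controllability only if $\mathcal D=0$ [1]. A prior can change this. For $n=2$ and $m=1$, suppose that noise enters only the second state and that the data identify the first row of $W$ as $[0\ 1\ 0]$. If the second entry of $B$ is known to be $1$, every consistent system is in controllable companion form.

**Corollary 2.** *Consider rational instances with noise in a known subspace.*

*(i) Fix $\Pi$, and let $\Pi^+$ be $\Pi$ with one further incomparable element. If $\Pi^+$ has finite type, the conclusions of Theorem 1(i) hold for priors with pattern $\Pi$. Otherwise those of Theorem 1(ii) hold, with one-step trajectories in place of zero data. Thus two arbitrary single-affine priors are tractable and three are hard.*

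*(ii) If $N_1\subseteq\dots\subseteq N_k$, then strong informativity for controllability, for stabilizability and for stability are decidable in deterministic polynomial time, with $k$ part of the input.*

**Proof.** (i) Equation (6) is one more single-affine constraint, so Theorem 1(i) applies with pattern $\Pi^+$. Conversely, take a hard instance for $\Pi^+$. Its additional constraint $(S_\ell,S_r,Q)$ is realized by $E=S_\ell$, $Z_p=S_r$ and $X_f=W_0S_r$.

(ii) Put $N_{k+1}=\mathbb R^n$ and build two lists of vectors. At stage $i=1,\dots,k+1$, extend the first list to a basis of $\mathcal D\cap N_i$. Then extend the second so that together they form a basis of $N_i$. This is possible because any combination of the new vectors of the first list that lies in $N_{i-1}$ also lies in $\mathcal D\cap N_{i-1}$. All vectors can be drawn from precomputed bases.

The first list spans $\mathcal D$, and each $N_i$ is spanned by initial segments of both lists. In this basis there is a triangular block structure with $d_1=d_2=1$. Apply Theorem 4. ∎

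## 7 Conclusions

Under one single-affine prior, strong informativity of noise-free data for controllability and stabilizability has an exact finite rank test. For a fixed pattern of several priors, the tractability of the four problems studied here is governed by Kleiner's critical posets. Subspace noise counts as one more prior. The exponents of the general algorithms depend on the pattern and can be large, so explicit rank tests for two or three priors would be useful.

## Appendix: Proofs of some technical results

**Proof of Theorem 2.** Assume that no listed neighbour improves $W_0$. We show that every consistent system is uncontrollable. We work over $\mathbb C$ and complexify $\mathcal L$. Put $e=\delta_\kappa(W_0)\ge1$ and $W(p)=W_0+\sum_jp_j\Delta_j$.

For $\mathbf s\subseteq\{1,\dots,N\}$, set $p_j=0$ outside $\mathbf s$. Let $\phi_{\mathbf s}\in\mathbb C[\lambda,p_{\mathbf s}]$ be the gcd of the $\kappa\times\kappa$ minors of $\lambda E_n-W(p)$. The leading principal minor is monic in $\lambda$, so we take $\phi_{\mathbf s}$ monic in $\lambda$. For $\mathbf s'\subseteq\mathbf s$, the restriction of $\phi_{\mathbf s}$ divides $\phi_{\mathbf s'}$. In particular $\deg_\lambda\phi_{\mathbf s}\le e$, and in case of equality $\phi_{\mathbf s}$ restricts to $\phi_{\mathbf s'}$.

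*Step 1: $\deg_\lambda\phi_{\mathbf s}=e$ whenever $|\mathbf s|\le2\sigma$.* Let $f_0,f_1,\dots$ be polynomials in $\lambda$ of degree at most $j$ over a field, with $f_0$ monic of degree $j$. The products $\lambda^lf_i$, $0\le l<j$, span the multiples of their gcd of degree below $2j$. To see this, write such a multiple as $\sum a_if_i$ and reduce the $a_i$ with $i\ge1$ modulo $f_0$. It follows that $2j-\delta_j(W(p))$ is the rank of a matrix with $2j$ rows whose entries have degree at most $n$ in $p$.

Consequently
$$\mathcal O=\{\Delta\in\mathcal L:\delta_{\kappa-1}(W_0+\Delta)=0\}$$
is Zariski open. Moreover, some polynomial of degree at most $2n^2$, nonzero at $p=0$, vanishes everywhere outside $\mathcal O$.

By Gauss's lemma, $\phi_{\mathbf s}$ is also the gcd over the field $\mathbb C(p_{\mathbf s})$. If its degree were below $e$, there would be a nonzero minor of degree at most $2n^2$ in $p_{\mathbf s}$ whose nonvanishing implies $\delta_\kappa(W(p))<e$. The product of these two polynomials cannot vanish on all of $\{0,\dots,4n^2\}^{\mathbf s}$. This gives an improving neighbour, a contradiction.

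*Step 2: from few parameters to few rows.* Call $J$ *small* if $|J_a|\le d_a$ for all $a$. Let $\mathbf s(J)$ index the basis of $\mathcal L_J$, and write $\phi_J=\phi_{\mathbf s(J)}$. We claim that $\deg_\lambda\phi_J=e$ for small $J$.

Let $f$ be a $\kappa\times\kappa$ minor, restricted to $\mathcal L_J$. At most $\sigma$ rows depend on $p$, so $f$ has degree at most $\sigma$ in $p$. For $\mathbf s\subseteq\mathbf s(J)$ with $|\mathbf s|\le2\sigma$, write $f|_{\mathbf s}=\phi_{\mathbf s}\psi_{\mathbf s}$. Both factors have degree at most $\sigma$ in $p$; for $\phi_{\mathbf s}$ this follows from the principal minor. By Step 1, both are compatible with restriction to subsets.

Define $\phi$ and $\psi$ by taking the coefficient of each monomial $p^\alpha$, $|\alpha|\le\sigma$, from $\phi_{\operatorname{supp}\alpha}$ and $\psi_{\operatorname{supp}\alpha}$. The polynomial $f-\phi\psi$ has degree at most $2\sigma$ in $p$ and vanishes on restriction to any set of at most $2\sigma$ parameters. It is therefore zero. The polynomial $\phi$ is independent of $f$ and is monic of degree $e$ in $\lambda$, which proves the claim.

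*Step 3: from few rows to all rows.* Put $c=n-\kappa+1$. For small $J$, let $\mathcal I_J$ be the set of triples $(\Delta,\lambda,v)$ with
$$\Delta\in\mathcal L_J\cap\mathcal O,\qquad\phi_J(\lambda,\Delta)=0,\qquad v(\lambda E_n-W_0-\Delta)=0,\qquad v\ne0,$$
such that, for each $a$, the vectors $v_{a,s}$ with $s\in J_a$ are linearly independent.

The first two conditions define a variety of pure dimension $\dim\mathcal L_J$, on which the pencil has rank exactly $\kappa-1$. So $\mathcal I_J$ is open in a vector bundle of rank $c$ over that variety. It is empty or has pure dimension $\dim\mathcal L_J+c$.

Since $\mathcal I_\emptyset\ne\emptyset$, we can choose a maximal small $J$ with $\mathcal I_J\ne\emptyset$. At every point of $\mathcal I_J$, every block of $v$ has an expansion
$$v_{a,t}=\sum_{s\in J_a}\gamma^a_{st}(v)\,v_{a,s}.$$
Otherwise $J'=J\cup\{(a,t)\}$ would be small. As $\phi_{J'}$ restricts to $\phi_J$, the same point would lie in $\mathcal I_{J'}$, contradicting maximality.

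The coefficients are unique, and they are regular functions on $\mathcal I_J$ by Cramer's rule. Put $\Gamma(v)=\sum\gamma^a_{st}(v)C^a_{st}$. Then $v\Gamma(v)=v$, and fullness gives $\Gamma(v)\mathcal L\subseteq\mathcal L_J$. Define
$$\Theta:\mathcal I_J\times\mathcal L_{J^c}\to\mathcal L,\qquad\Theta(\Delta,\lambda,v,\Delta')=\Delta+\Delta'-\Gamma(v)\Delta'.$$
Since $v\Theta=v\Delta$, every system $W_0+\Theta$ is uncontrollable, with witness $(\lambda,v)$.

The open set $\Theta^{-1}(\mathcal O)$ contains the points with $\Delta'=0$, so it has dimension $\dim\mathcal L+c$. A value of $\Theta$ determines $\Delta'$, and together with $v$ it determines $\Delta$. For a value in $\mathcal O$, there are finitely many possible eigenvalues $\lambda$, each with left kernel of dimension at most $c$. The fibres over $\mathcal O$ thus have dimension at most $c$, and the image of $\Theta$ is Zariski dense in $\mathcal L$. Uncontrollability is Zariski closed by Kalman's criterion, so it holds on all of $W_0+\mathcal L$. ∎

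**Proof of Theorem 3.** We first show that some consistent system satisfies (2) exactly when there are $\lambda\in\Omega$, $v\ne0$ and a *real* matrix $P$ with
$$vF=0,\qquad vH=vGP.\tag{7}$$
Every consistent $W$ satisfies $WS_r=S_\ell^\dagger Q+GWS_r$. So (2) implies (7) with $P=WS_r$.

Conversely, assume (7). If the entries of $v$ lie on one real line through the origin, scale $v$ to be real. If $\lambda$ is then nonreal, the imaginary parts of (7) give $vX_p=0$ and $vE_nS_r=0$, and we may replace $\lambda$ by $1\in\Omega$. Hence we may assume that either $v\mathbb R^n=\mathbb C$, or both $v$ and $\lambda$ are real.

In both cases the entries of $\omega=v(\lambda E_n-W_0)$ lie in $v\mathbb R^n$. Moreover, $\omega Z_p=0$ and $\omega S_r=vGP'$, where $P'=P-W_0S_r$.

Choose a basis of $\operatorname{im}Z_p$. Extend it by columns of $S_r$ to a basis of $\operatorname{im}[Z_p\ S_r]$, and then to a basis of $\mathbb R^{n+m}$. Let $\Delta$ vanish on the first group and send $S_re_j$ to $GP'e_j$ on the second. Let it send each remaining basis vector $b$ to a real vector $\xi$ with $v\xi=\omega b$. Then $\Delta\in\mathcal L$ and $v\Delta=\omega$, so $W_0+\Delta$ satisfies (2).

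It remains to show, for fixed $\lambda$, that (7) is unsolvable exactly when Conditions 1–3 hold. Every real-linear functional on $\mathbb C^n$ has the form $x\mapsto\operatorname{Im}(vx)$. It vanishes on the columns of $[F\ \mathrm iF]$ exactly when $vF=0$. Condition 3 therefore says that
$$vF=0\ \text{ and }\ vG,\ vH\text{ real}\quad\Longrightarrow\quad vG=0.\tag{8}$$
Condition 2 says that the columns of $G$ span at most one real dimension in $\mathbb C^n/\operatorname{im}F$.

*Necessity.* If Condition 1 fails, (7) is solvable with $P=0$.

If Condition 2 fails, two columns $g_1,g_2$ of $G$ are independent over $\mathbb R$ in the quotient. If they are independent there over $\mathbb C$, choose $v$ with $vF=0$, $vg_1=1$ and $vg_2=\mathrm i$. Otherwise $g_2=\alpha g_1$ in the quotient with $\alpha$ nonreal, and we choose $v$ with $vF=0$ and $vg_1=1$. In either case $vGP$ takes every complex value, so (7) is solvable.

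If (8) fails, then $vG$ is real and nonzero and $vH$ is real. Again a real $P$ exists.

*Sufficiency.* Suppose that Conditions 1–3 and (7) hold. By Condition 2, we can scale $v$ so that $vG$ is real. Then $vH=vGP$ is real, and (8) gives $vG=0$. Hence $v[F\ G\ H]=0$, contradicting Condition 1. ∎

**Proof of Lemma 3.** Every $D(p)$ is a morphism, since the defining formulas commute with multiplication by polynomials.

Conversely, a morphism $D$ respects all sums and intersections of the listed subspaces. It suffices to show that $D$ acts on all factors by one map $P:\mathcal P_h\to\mathcal P_{h+\tau-1}$ satisfying
$$P(zy)=zP(y),\qquad y\in\mathcal P_{h-1}.\tag{9}$$
Indeed, (9) gives $P(z^j)=z^jP(1)$ for $j\le h$, and the case $j=h$ forces $\deg P(1)\le\tau-1$.

*Case $(1,1,1,1)$.* The first two subspaces make $D$ block diagonal. The third makes the blocks equal, and the fourth gives (9).

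*Case $(2,2,2)$.* As $V_2=V_{12}\cap V_{23}$, the map is block diagonal. The subspace $\{(x,x,x)\}$ makes the blocks equal, and $Y\cap V_{23}=\{(0,y,zy)\}$ gives (9).

*Case $(1,3,3)$.* The two chains make $D$ block diagonal. The subspaces $Y\cap V_{134}=\{(x,0,x,x)\}$ and $Y\cap V_{234}=\{(0,y,y,zy)\}$ make the blocks agree and give (9).

*Case $(1,2,5)$.* The chains yield $V_1,V_3,V_5,V_{12},V_{34},V_{56}$. Intersecting $Y$ with $V_{1234}$, $V_{3456}$ and $V_{1256}$ yields
$$Y_1=\{(0,x,0,x,0,0)\},\qquad Y_2=\{(0,0,x,x,0,x)\},\qquad Y_3=\{(y,y,0,0,y,zy)\}.$$
Then $V_2=(Y_1+V_{34})\cap V_{12}$, $V_4=(Y_1+V_{12})\cap V_{34}$ and $V_6=(Y_2+V_{34})\cap V_{56}$. So $D$ is block diagonal. The subspaces $Y_1,Y_2,Y_3$ make the blocks agree and give (9).

*Case $(\mathsf N,4)$.* Intersect $V_{123}$ with
$$V_1,\quad V_{1245},\quad Y+V_3,\quad Y+V_{23},\quad Y_0+V_{45},\quad Y+V_{45}.$$
This produces the six subspaces of the case $(2,2,2)$, so $D=D(p)$ on $V_{123}$ for some $p$. The morphism $D-D(p)$ then has image in $V_{45}$, and hence maps $Y$ into $Y\cap V_{45}=0$. Since $V=V_{123}+Y$, it vanishes. ∎
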